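# A Hierarchical Cutting Approach to Contextual Bandits with Polyhedral Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study contextual bandits with $T$ trials and $K$ actions, where an oblivious adversary chooses the losses and chooses the contexts as $b$-bit points in a space of fixed dimension $d\ge2$. Nearest neighbour algorithms for this problem take polylogarithmic time per trial, but their bounds charge for the contexts near the decision boundary of the comparator policy. We remove this charge for polyhedral boundaries. In the plane, given $N$, our algorithm has regret $\tilde O(\sqrt{NKT})$ against every polygonal policy with $N$ edges, on every sequence of contexts, in $\tilde O(NK)$ amortised expected time per trial. Here $\tilde O$ hides factors polynomial in $b$ and $\ln T$, and the regret is minimax optimal up to such factors. In dimension $d$, against policies made of $N$ convex pieces with boundedly many facets, time $\tilde O(K\tau)$ gives regret $\tilde O(\sqrt{NKT}+NT^{1-1/d}\tau^{-1/d})$ for any $N\le\tau\le T^d$. For constant $N$ and $K$ this is $\tilde O(T^{1-1/d})$ in $\tilde O(1)$ time, whereas no choice of tree brings the guarantee behind the nearest neighbour algorithms below order $T^{d/(d+1)}$. A localised form of our bound recovers the euclidean boundary-cover guarantee of the hierarchical nearest neighbour algorithm.

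## 1 Introduction

In the contextual bandit problem a learner sees a context, selects one of $K$ actions, and is told the loss of that action alone. We make no statistical assumption about contexts or losses, and we want an algorithm that is about as fast as reading its input.

So far one has had to choose between regret and speed. Exp4 (Auer et al., 2002) has regret of order $\sqrt T$ against any finite class of policies, but it works through the class on every trial. Even halfplanes induce $\Theta(T^2)$ policies on $T$ points in general position. The algorithm NN of Pasteris et al. (2023) and the algorithm HNN of Pasteris, Dwyer, Hicks & Mavroudis (henceforth *the HNN paper*) need only polylogarithmic time per trial. If $N$ balls cover the decision boundary of the comparator policy, then a tuned HNN has regret
$$|\mathcal M|+\tilde O(\sqrt{NKT}),$$
where the *margin* $\mathcal M$ is the set of trials whose contexts lie in slight enlargements of the balls.

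Balls cannot express that a boundary is flat. For a straight line in the plane this bound is of order $T^{2/3}$ when the contexts are evenly spread, and it is linear in $T$ when they hug the line. Exp4 has regret $\tilde O(\sqrt T)$ in both cases. Is the margin the price of speed?

We show that for polyhedral boundaries it is not. For $b$-bit contexts in fixed dimension, our algorithm HCS (*hierarchical cutting specialists*) has the following guarantees.

- **In the plane** it has regret $\tilde O(\sqrt{NKT})$ against all polygonal policies with a given number $N$ of edges, wherever the contexts lie. It takes $\tilde O(NK)$ amortised expected time per trial. As far as we know, optimal regret on arbitrary contexts was not previously available in polylogarithmic time even for one halfplane and two actions.
- **In any fixed dimension** it trades time against regret (Theorem 4.1). For a constant number of pieces and actions, the trade runs from regret $\tilde O(T^{1-1/d})$ in time $\tilde O(1)$ to regret $\tilde O(\sqrt T)$ in time $\tilde O(T^{d/2-1})$.
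- **Its time depends only on the local complexity of the policies it competes with** (Theorem 5.1). As a result it recovers the bound of HNN displayed above. For a fixed number of actions, it improves on that bound when the boundary is smooth and the contexts are i.i.d. with bounded density.

NN and HNN arrange the trials in a tree, and Theorem 4.4 shows that no tree will do. We reverse the roles of trials and policies. We build, online, a family of sets of trials such that any convex piece is a disjoint union of very *few* of them, apart from a small remainder. The price is that each trial belongs to very *many*, far too many to update. The key observation is that small sets can be updated rarely. In the plane there are about $\delta^{-2}$ sets holding a fraction $\delta$ of the trials. If each is updated with probability $\delta$, its accumulated variance is $\delta T/\delta=T$, which a $\sqrt T$ regret bound can absorb. The total work at that scale is $\delta^{-2}\cdot\delta T\cdot\delta=T$.

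### 1.1 Additional Related Work

Our sets are modelled on the canonical subsets of multi-level cutting trees, which were developed for range searching by Clarkson (1987), Chazelle et al. (1992) and Chazelle (1993). Those structures are built from a known point set. Ours must commit to a set before its members arrive, and we obtain this by making every cut shrink a volume. Volume arguments of this kind underlie the cutting-plane learners of Maass & Turán (1994).

The sets act as specialists (Freund et al., 1997), which Herbster et al. (2021) and Pasteris et al. (2024) used for bandits. We avoid computing action probabilities by the geometric resampling of Neu & Bartók (2013). Our linear weight update is that of Cesa-Bianchi et al. (2007), and promoting specialists when none is found awake is in the spirit of Winnow (Littlestone, 1988). Selecting the weights to update by one random threshold follows Koufogiannakis & Young (2014). Sampling fine scales less often is the principle of multilevel Monte Carlo (Giles, 2008).

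The closest offline result is due to Matheny & Phillips (2021). They find an $\varepsilon$-optimal halfspace for a labelled point set in time $\tilde O(\varepsilon^{-d})$, beyond reading the input. With $T=\varepsilon^{-2}$, HCS attains average regret $\tilde O(\varepsilon)$ in the same total time, although it is online and has only bandit feedback. Unlike their algorithm, HCS is improper.

Another line of work reduces online learning to an optimisation oracle, either for stochastic contexts (Agarwal et al., 2014; Buzaglo & Hazan, 2026) or for arbitrary ones (Assos et al., 2023; Attias et al., 2026). We use no oracle, and our bounds count all computation.

### 1.2 Notation

We write $[k]=\{1,\dots,k\}$, and $x^{(i)}$ for the $i$-th coordinate of $x$. The dimension $d\ge2$ and an integer $m\ge 2d$ are constants. The notation $\tilde O$ hides a polynomial in $b$ and $\ln T$ whose degree and coefficients depend on $d$ and $m$. Arithmetic on reals and drawing a uniform real take unit time.

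## 2 Problem Description

Let $\mathcal X=\{0,\dots,2^b-1\}^d$ with $b\ge1$. Before play, Nature chooses contexts $x_1,\dots,x_T\in\mathcal X$. It also chooses, possibly at random, losses $\ell_{t,a}\in[0,1]$ for $t\in[T]$ and $a\in[K]$, where $K\geq 2$. Trial $t$ proceeds as follows.

1. Learner is shown $x_t$.
2. Learner picks an action $a_t\in[K]$.
3. Learner is shown $\ell_{t,a_t}$.

A *policy* is a vector $\boldsymbol y\in[K]^T$, and the *regret* against it is
$$R(\boldsymbol y):=\sum_{t\in[T]}\mathbb E[\ell_{t,a_t}-\ell_{t,y_t}].$$

A *piece* is an intersection of at most $m$ halfspaces, each open or closed. Boxes are pieces, as are relatively open simplices of every dimension. A policy is an *$N$-piece policy* if $\mathcal X$ can be partitioned by at most $N$ pieces, each carrying an action, so that $y_t$ is the action of the piece containing $x_t$. The coefficients of the halfspaces are unrestricted, and contexts may lie exactly on their boundaries.

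Some limit on precision is necessary. The bisection argument in Theorem 4.3 of the HNN paper forces linear regret against a single halfplane when contexts are arbitrary reals. We treat real contexts in Section 5.2 by rounding.

## 3 The Algorithm

HCS has a learning rate $\eta\in[1/T,1/(4K)]$ and an integer time budget $\tau\in[T^d]$. Let $J$ be the largest integer with $2^{(d-1)J}\le\tau/(4\eta)$. We call $0,\dots,J$ the *levels*, and set
$$n:=2^J\lceil1/\eta\rceil,\qquad p_j:=\min\{1,\ \tau2^{-(d-1)j}\}.$$
Note that $p_j\ge4\eta$ on every level. The algorithm also uses the following quantities, whose exact values matter only in the proofs:
$$G:=(d+1)!\,2^{b(d+1)},\qquad g:=\lceil\log_2(4d\,2^bG)\rceil,\qquad \upsilon:=(9gT2^g)^{-d},$$
$$V:=1+(J+1)\big(1+\lceil2^d\ln(2^{d(g+1)}/\upsilon)\rceil\big),\qquad S:=((J+1)V)^m,$$
$$Q:=Km\big(2(J+1)V(9gT)^d\big)^m,\qquad D:=\lceil2\tau S\ln(2\tau ST)\rceil.$$
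All of $J$, $g$, $V$, $S$ and $\ln Q$ are $\tilde O(1)$.

### 3.1 The Parameter Space

Halfspaces are represented by points of two copies of the open cube $(-2^g,2^g)^d$, one for each sign $\sigma\in\{-1,1\}$. A context $x$ defines, on the copy with sign $\sigma$, the affine function
$$f_x(w):=\sigma x^{(d)}+\sum_{i<d}w^{(i)}x^{(i)}+w^{(d)}.$$
We have $|f_x|<2^{2g}$ on both cubes. An open convex subset of one cube is *crossed* by $x$ if $f_x$ vanishes somewhere on it. Otherwise it is *positive* or *negative*, according to the sign of $f_x$.

The *slabs* of $x$ are the sets $\{2^k<f_x<2^{k+1}\}$ and $\{2^k<-f_x<2^{k+1}\}$, for integers $-g\le k<2g$.

### 3.2 Sieves

A *sieve* with *base* $i$ is a forest of *cells*. Each cell is an open convex polytope in one of the two cubes, and has a level. Roots are on level $i$, and the children of a cell on level $j$ are on level $j+1$. A new sieve consists of two paths, one per cube, running from level $i$ to level $J$. Every cell on such a path equals the whole cube.

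Each sieve has a *tier* in $[m]$. In tier $r<m$, every cell *owns* a sieve of tier $r+1$. That sieve is created together with the cell, and its base is the level of the cell. The cells of tier $m$ are called *atoms*. Informally, tier $r$ handles the $r$-th halfspace of a piece.

A trial $t$ that is *offered* to a sieve *visits* all of its roots. At each visited cell $c$:

- If $x_t$ crosses $c$, the trial visits all children of $c$.
- If $c$ is positive, the trial is offered to the sieve owned by $c$. If $c$ is an atom, the trial *wakes* it instead.
- If $c$ is negative, nothing happens.

This routing is only a definition. The algorithm rarely carries it out in full.

A *dyadic cube* is a set $\mathcal X\cap\prod_i[2^sk_i,2^s(k_i+1))$ with integers $k_i$ and $0\le s\le b$. The trials whose contexts lie in a given dyadic cube are divided into consecutive *blocks* of $n$ trials, the last of which may be shorter. Each block has its own sieve of tier $1$ and base $0$, to which all its trials are offered. Each dyadic cube also has a single atom of its own, on level $0$, which all its trials wake. Blocks and dyadic cubes are called *groups*, and are created when first needed. Every trial belongs to $2(b+1)$ groups, which are its *active* groups.

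The sieves change only at the end of a trial, as follows.

---

**Algorithm: Slicing, at the end of trial $t$.**

1. Draw a *rank* $\kappa_t\in\{0,\dots,J,\infty\}$ with $\mathbb P[\kappa_t\le j]=2^j/n$ for each level $j$. If $\kappa_t=\infty$, stop.
2. Route trial $t$ in full.
3. Go through the sieves to which it was offered in order of increasing tier, skipping any that have been removed. In a sieve with base $i$, *slice* each visited and crossed cell $c$ on level $\max\{\kappa_t,i\}$:
   - (a) Remove $c$, its descendants, and everything that they own.
   - (b) For each slab $B$ of $x_t$, and each $c'$ that is $c$ or a descendant of $c$, create the cell $c'\cap B$ on the level of $c'$, provided that its volume is at least $\upsilon$.
   - (c) The parent of $c\cap B$ is the parent of $c$, if there is one. For $c'\ne c$ with parent $c''$, the parent of $c'\cap B$ is $c''\cap B$.

---

At all times, the cells on one level of a sieve are disjoint and each is contained in its parent. The sieves depend only on the contexts and the ranks.

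### 3.3 Specialists

A *specialist* is a pair of an atom and an action. It is *awake* on the trials that wake its atom, and it has the level of that atom. Each group has $Q$ slots, each of initial weight $1$. When an atom is created, its $K$ specialists take $K$ unused slots of its group. Lemma A.4 shows that the slots suffice. Slots that are unused, or whose atoms have been removed, keep their weight but are not awake.

We use two randomised procedures.

- **Draw.** Sample a slot from the active groups with probability proportional to its weight. If it is awake, return its action. Otherwise try again, and after $D$ failures return $\bot$.
- **Nudge$(\mathcal A,z)$.** Sample $\omega$ uniformly from $[0,1]$. For each awake specialist with action in $\mathcal A$ whose level $j$ has $p_j\ge\omega$, multiply its weight by $1+z/p_j$.

Routing never decreases the level, so Nudge only has to route the trial through the levels with $p_j\ge\omega$.

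---

**Algorithm: Trial $t$.**

1. Set $o\leftarrow$ Draw. If $o\neq\bot$, call Draw repeatedly until it returns $o$ again, and let $Z$ be the number of these further calls.
2. Play $a_t:=o$, or $a_t:=1$ if $o=\bot$. Receive $\ell_{t,a_t}$.
3. Call Nudge$([K],-\eta^2K)$.
4. If $o=\bot$, call Nudge$([K],2\eta)$. Otherwise call Nudge$([K],\eta\ell_{t,a_t})$ once and Nudge$(\{a_t\},-\eta\ell_{t,a_t})$ $Z$ times.
5. Multiply all weights in the active groups by a common factor, so that their total returns to its value at the start of the trial.
6. Perform slicing.

---

### 3.4 Computational Complexity

**Theorem 3.1.** *On every sequence of contexts and losses, the expected total running time of HCS is $\tilde O(K\tau T)$.*

*Proof.* See Appendix B. ∎

## 4 Performance on Polyhedral Policies

We begin with the most important special case of our general bound, which appears in Section 5.

### 4.1 Regret

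We assume $16NK\le T$, since otherwise the bounds are trivial.

**Theorem 4.1.** *Let $N\le\tau\le T^d$ and $\eta=\min\{\sqrt{N/(KT)},\ \tau^{1/d}T^{1/d-1}\}$. For every sequence of contexts in $\mathcal X$ and every $N$-piece policy $\boldsymbol y$, HCS has*
$$R(\boldsymbol y)\in\tilde O\Big(\sqrt{NKT}+NT^{1-1/d}\tau^{-1/d}\Big).$$

*Proof.* Apply Theorem 5.1 with the single dyadic cube $\mathcal X$, so that $\mathcal M=\emptyset$ and $\Xi\le NT$. Our choice of $\eta$ gives $\eta KT\le\sqrt{NKT}$ and $NT(\eta/\tau)^{1/(d-1)}\le NT^{1-1/d}\tau^{-1/d}$. The term $N/\eta$ is at most the sum of these two bounds. ∎

A *polygonal policy with $N$ edges* assigns an action to each face, edge and vertex of a subdivision of the plane with $N$ straight edges.

**Corollary 4.2.** *Let $d=2$ and let $N$ be given. HCS can be tuned so that it takes $\tilde O(NK)$ amortised expected time per trial and has regret $\tilde O(\sqrt{NKT})$ against every polygonal policy with at most $N$ edges, on every sequence of contexts in $\mathcal X$.*

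*Proof.* Clip the subdivision to a box containing $\mathcal X$ and triangulate it. This gives $O(N)$ open triangles, open segments and points, each of which is a piece. Apply Theorems 3.1 and 4.1 with $\tau\in\Theta(N)$. ∎

A Voronoi diagram of $N$ points has $O(N)$ edges. So the corollary covers every nearest neighbour rule with $N$ labelled prototypes in the plane, with the prototypes chosen in hindsight.

### 4.2 Lower Bound

The standard construction shows that Corollary 4.2 is optimal up to the hidden factors.

**Theorem 4.3.** *Let $N\le2^b$ and $NK\le T$. For every algorithm there are contexts, losses and an $N$-piece policy $\boldsymbol y$, whose boundary consists of $N-1$ parallel hyperplanes, such that $R(\boldsymbol y)\in\Omega(\sqrt{NKT})$.*

*Proof.* For $i=0,\dots,N-1$, present the context $(i,0,\dots,0)$ for $\lfloor T/N\rfloor$ trials. Use an independent copy of the random hard instance of Auer et al. (2002, Theorem 5.1) for each $i$, and give any remaining trials zero loss. Each copy contributes expected regret $\Omega(\sqrt{KT/N})$ against its planted action. The planted actions form a policy of the required kind. ∎

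### 4.3 Comparison to Nearest Neighbour

Place $T/2$ pairs of contexts along a line in the unit square, with consecutive pairs $\Theta(1/T)$ apart. Put the two contexts of each pair on opposite sides of the line, at distance $T^{-2}$ from it. Any cover of the decision boundary must meet the segment joining each pair. A ball meeting two such segments has radius $\Omega(1/T)$, so its enlargement contains every pair whose segment it meets. Hence either the margin or the number of balls is $\Omega(T)$, and the boundary-cover bound of HNN is linear in $T$. HCS has regret $\tilde O(\sqrt{KT})$ here, with $b\in O(\ln T)$.

One might hope to do better with a different tree. NN and HNN both rest on the following guarantee of Pasteris et al. (2023). Given a tree on the trials, the regret against any $\hat{\boldsymbol y}$ is $\tilde O((\rho+\Phi(\hat{\boldsymbol y})/\rho)\sqrt{KT})$. Here $\rho$ is a parameter, and $\Phi(\hat{\boldsymbol y})$ is one plus the number of edges whose ends $\hat{\boldsymbol y}$ labels differently. To compete with $\boldsymbol y$, one applies this to some $\hat{\boldsymbol y}$ and pays for the trials on which the two differ. The next theorem limits what this guarantee can give, even for evenly spread contexts and a tree chosen offline.

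**Theorem 4.4.** *Let $K=2$ and $T=q^d$, and let the contexts enumerate $\{0,\dots,q-1\}^d$. For every tree on $[T]$ there is a policy $\boldsymbol y$, given by one axis-parallel halfspace, such that every $\hat{\boldsymbol y}\in[2]^T$ has*
$$|\{t:\hat y_t\ne y_t\}|+\sqrt{\Phi(\hat{\boldsymbol y})T}\in\Omega\big(T^{d/(d+1)}\big).$$

*Proof.* See Appendix E. ∎

## 5 Performance on General Policies

In Theorem 4.1 the time grows with the number of pieces. We now show that only their number within a single dyadic cube matters.

### 5.1 Local Descriptions

A *local description* is a partition of $\mathcal X$ into dyadic cubes, together with a partition of each such cube $v$ by $N_v$ pieces, each carrying an action. It defines a map $\hat y:\mathcal X\to[K]$. Let $T_v$ be the number of trials with context in $v$, and define
$$N:=\sum_vN_v,\qquad\Xi:=\sum_{v:\,N_v\ge2}N_vT_v.$$
The description is not known to the algorithm.

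**Theorem 5.1.** *Take any sequence of contexts in $\mathcal X$, any policy $\boldsymbol y$, and any local description with $N_v\le\tau$ for all $v$. Let $\mathcal M:=\{t:y_t\ne\hat y(x_t)\}$. Then HCS has*
$$R(\boldsymbol y)\le|\mathcal M|+\tilde O\Big(\frac N\eta+\eta KT+\Xi\,(\eta/\tau)^{1/(d-1)}\Big).$$
*When $d=2$ the last term is at most $\eta T$ and can be omitted.*

*Proof.* See Appendix C. ∎

So in the plane, time $\tilde O(K)$ per trial suffices for regret $\tilde O(\sqrt{NKT})$ whenever each cube of the description holds a bounded number of pieces, however large $N$ is.

### 5.2 Real Contexts

Suppose now that the contexts are points $z_t$ of a convex set $\mathcal D\subseteq[0,1)^d$, and that HCS is given $x_t=\lfloor2^bz_t\rfloor$. Let $y_t=\tilde y(z_t)$ for some $\tilde y:\mathcal D\to[K]$. The *decision boundary* is the set of points of $\mathcal D$ at which $\tilde y$ is not locally constant.

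With $\eta=\rho/\sqrt{KT}$, the next statement is the bound in Theorem 4.1 of the HNN paper.

**Theorem 5.2.** *Let $C>0$ and $\xi>1$ be constants, and run HCS with $\tau=1$ and a suitable $b\in O(\ln T)$. Suppose that $N$ balls of radius at least $T^{-C}$ cover the decision boundary. Let $\mathcal M$ be the set of trials whose contexts lie in these balls after enlargement by the factor $\xi$. Then*
$$R(\boldsymbol y)\le|\mathcal M|+\tilde O(N/\eta+\eta KT).$$

For a smooth boundary and evenly spread contexts, that bound is of order $T^{d/(d+1)}$. Allowing two pieces per cube improves it.

**Theorem 5.3.** *Let $K$ be constant, let $\mathcal D=[0,1)^d$, and let the $z_t$ be i.i.d. with a bounded density. The losses may depend arbitrarily on the contexts. Suppose that the decision boundary lies in a fixed compact embedded $C^2$ hypersurface without boundary. With $\tau=2$, $b=\lceil\log_2T\rceil$, and $\eta$ depending only on $T$ and $d$, HCS has expected regret $\tilde O(T^{3/5})$ if $d=2$ and $\tilde O(T^{1-1/d})$ if $d\ge3$. The constants depend on the density and the hypersurface.*

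*Proofs.* See Appendix D. ∎

## 6 Conclusion

For finite-precision contexts in fixed dimension, fast algorithms need no margin to compete with polyhedral policies. In the plane they can attain the optimal regret, up to polylogarithmic factors.

We have not shown that our trade between time and regret is optimal for $d\ge3$. Unlike HNN, our algorithm needs coordinates, and its time is linear in $K$. The hidden logarithmic factors have high degree, and we make no claim about practical performance.

## A Analysis of the Sieves

Cells created at different times count as different cells, even if they are equal as sets. Lemmas A.2 to A.6 hold for every outcome of the ranks.

**Definition A.1.** A point $w$ *represents* a halfspace $H$ if $f_x(w)>2^{-g}$ for all $x\in\mathcal X\cap H$, and $f_x(w)<-2^{-g}$ for all $x\in\mathcal X\setminus H$.

**Lemma A.2.** *The representatives of any halfspace include a cube of side $2^{1-g}$.*

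*Proof.* Let $s_x=1$ for $x\in H$ and $s_x=-1$ otherwise. Since $\mathcal X$ is finite, we can shift, perturb and rescale $H$ to solve the system
$$s_x(\langle u,x\rangle+u_0)\ge1\quad(x\in\mathcal X),\qquad\sigma u^{(d)}\ge1$$
for one of the signs $\sigma$. The vectors $(x,1)$ span $\mathbb R^{d+1}$, so the solution set has a vertex. By Cramer's rule its coordinates are at most $G$ in absolute value.

Dividing by $|u^{(d)}|\in[1,G]$ gives a point $w$ with $\|w\|_\infty\le G$ and $s_xf_x(w)\ge1/G$ for all $x$. Moving each coordinate of $w$ by at most $2^{-g}$ changes $f_x$ by at most $d2^{b-g}\le1/(4G)$. Finally, $3/(4G)>2^{-g}$. ∎

**Lemma A.3.** *If $x$ crosses a cell $c$ and $B$ is a slab of $x$, then $\mathrm{vol}(c\cap B)\le(1-2^{-d})\,\mathrm{vol}(c)$.*

*Proof.* By symmetry let $B=\{\theta<f_x<2\theta\}$ with $\theta>0$. Take $w\in c$ with $f_x(w)=0$. For $i=0,1,2,\dots$, shrink $c\cap B$ towards $w$ by the factor $2^{-i}$. The images lie in $c$ by convexity. They are disjoint, because $f_x$ lies in $(2^{-i}\theta,2^{1-i}\theta)$ on the $i$-th image. Hence $\mathrm{vol}(c)\ge\mathrm{vol}(c\cap B)\sum_{i\ge0}2^{-di}$. ∎

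The slabs of at most $s\ge1$ contexts have at most $8gs$ bounding hyperplanes in each cube. These divide the cube into at most $(9gs)^d$ open *regions*. Any non-empty intersection of the cube with such slabs contains a region.

**Lemma A.4.** *The following hold in any sieve.*

1. *Each point lies in at most $V$ of the cells ever created on any one level.*
2. *Each cell is the intersection of a cube with at most $V$ slabs.*
3. *If at most $s\ge1$ of the trials offered to the sieve have rank at most $k$, then at most $2V(9gs)^d$ cells are ever created on level $k$.*

*In particular, a block creates at most $Q/K$ cells over all tiers.*

*Proof.* The level-$j$ cell containing a point $w$ is replaced only when the cell containing $w$ on some level $k\le j$ is sliced. The volume of the level-$k$ cell containing $w$ starts at $2^{d(g+1)}$ and never increases. It is at least $\upsilon$ for as long as such a cell exists. By Lemma A.3, each slicing of that cell multiplies this volume by at most $1-2^{-d}$. So there are at most $1+\lceil2^d\ln(2^{d(g+1)}/\upsilon)\rceil$ such slicings for each $k$. This proves the first claim. The second follows because each replacement adds one slab.

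A cell on level $k$ uses only slabs of trials of rank at most $k$, so it contains one of the at most $2(9gs)^d$ regions that they define. Apply the first claim to one point from each region to get the third claim.

Taking $s=T$, each sieve creates at most $2(J+1)V(9gT)^d$ cells. Each cell owns at most one sieve and there are $m$ tiers, which gives the last statement. ∎

**Lemma A.5.** *For every sieve and halfspace $H$, some representative of $H$ lies in a cell on every level of the sieve, throughout the life of the sieve.*

*Proof.* Cells are contained in their parents, so it suffices to consider level $J$. A representative has $|f_x(w)|>2^{-g}$ for all $x$. It can therefore drop out of level $J$ in only two ways. It may lie on the boundary of a slab, and such points form a null set. Or it may lie in a non-empty set $c'\cap B$ that is rejected for having volume below $\upsilon$.

The rejected sets on level $J$ are pairwise disjoint, since a point that drops out never returns. Each contains a region, so each cube has at most $(9gT)^d$ of them. Their total volume in a cube is at most $\upsilon(9gT)^d=2^{-gd}$. This is less than the volume $2^{(1-g)d}$ provided by Lemma A.2. ∎

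For a cell $c$, let $X_c$ be the set of trials that visit and cross $c$.

**Lemma A.6.** *For every block and piece $P$, there are a set of at most $S$ atoms and a set $\mathcal L$ of at most $mS$ cells on level $J$ with the following properties.*

- *A trial of the block wakes at most one of these atoms.*
- *It wakes none if its context is outside $P$.*
- *It wakes exactly one if its context is in $P$ and it does not belong to $\bigcup_{c\in\mathcal L}X_c$.*

*Proof.* Write $P=H_1\cap\dots\cap H_m$, padding with halfspaces that contain $\mathcal X$. In the tier-$1$ sieve, take a representative $w$ of $H_1$ from Lemma A.5, and *select* all cells that ever contain $w$. There are at most $(J+1)V$ of them. Repeat this with $H_2$ in the sieve owned by each selected cell, and so on through the tiers. At most $mS$ cells are selected, of which at most $S$ are atoms. Let $\mathcal L$ be the set of selected cells on level $J$.

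Suppose that trial $t$ is offered to one of these sieves, of tier $r$ and with representative $w$. The selected cells present in it form a path from its base to level $J$. The trial visits this path down to the first cell that it does not cross, and no further. If there is no such cell, then $t\in X_c$ for some $c\in\mathcal L$. Otherwise that cell contains $w$, so it is positive exactly when $x_t\in H_r$. Induction on the tier completes the proof. ∎

**Definition A.7.** Let $\beta:=\lceil\ln((b+1)(J+2)(Q+1)QT^2)\rceil\in\tilde O(1)$. The ranks are *good* if the following hold.

1. For each cell $c$, on level $j$ say, we have $|X_c|\le\beta n2^{-j}$. For each level $k\ge j$, at most $\beta2^{k-j}$ trials of $X_c$ have rank at most $k$.
2. For each block, with $n'$ trials say, and each level $k$, at most $\beta(1+2^kn'/n)$ of its trials have rank at most $k$.

**Lemma A.8.** *The ranks are good with probability at least $1-1/(QT)$.*

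*Proof.* Let $c$ be on level $j$ of a sieve with base $i$. Whether $t\in X_c$ is determined before $\kappa_t$ is drawn. If $t\in X_c$ and $\kappa_t\le j$, then the ancestor of $c$ on level $\max\{\kappa_t,i\}$ (possibly $c$ itself) is visited and crossed. So $c$ is removed on that trial.

Given the past, $\kappa_t\le j$ has probability $2^j/n$. Given also that $\kappa_t\le k$, it has probability $2^{j-k}$. The counts in the first condition are thus dominated by geometric variables, and each bound fails with probability at most $e^{-\beta}$.

The count in the second condition is binomial with mean $\mu=2^kn'/n$. Its bound fails with probability at most $e^{(e-1)\mu-\beta(1+\mu)}\le e^{-\beta}$.

There are at most $(b+1)T$ blocks. Index the at most $Q$ cells of each in order of creation, and take a union bound. ∎

**Lemma A.9.** *Suppose that the ranks are good. Take a block with $n'$ trials and let $\nu_j:=\min\{n',n2^{-j}\}$.*

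1. *A cell on level $j$ is visited by at most $2\beta\nu_j$ trials. For each level $k\ge j$, at most $2\beta\nu_j/\nu_k$ of these have rank at most $k$.*
2. *Over all tiers, the block creates $\tilde O((n'/\nu_k)^d)$ cells on level $k$.*

*Proof.* First suppose that $\nu_j=n'$. Then the bounds in the first claim hold for the whole block, because $1+2^kn'/n\le2\nu_j/\nu_k$.

Otherwise $j\ge1$, $\nu_j=n2^{-j}$ and $\nu_k=n2^{-k}$. Starting from our cell, pass to the owner of the sieve for as long as the current cell is a root. This preserves the level and can only enlarge the set of visitors. The tier-$1$ sieve has base $0$, so we reach a level-$j$ cell with a parent $c$. The parent of a cell never changes, so all the visitors belong to $X_c$. The first claim follows from goodness on level $j-1$.

For the second claim, consider a sieve with base $i$. The trials offered to it are visitors of its owner, or else $i=0$ and they form the block. By the first claim and Lemma A.4, the sieve creates $\tilde O((\nu_i/\nu_k)^d)$ cells on level $k$. As $\nu_0=n'$, this settles tier $1$. If the claim holds for tier $r$, then the number of level-$k$ cells in tier $r+1$ is at most
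$$\sum_{i\le k}\tilde O\big((n'/\nu_i)^d\big)\cdot\tilde O\big((\nu_i/\nu_k)^d\big)=\tilde O\big((n'/\nu_k)^d\big).$$
The number of tiers is constant, so we are done. ∎

## B Proof of Theorem 3.1

By Lemma A.4 each cell has $\tilde O(1)$ facets. In constant dimension we can therefore find its vertices and volume, and classify it against a context, in time $\tilde O(1)$ by brute force. To test whether an atom is awake, we check that it has not been removed and classify the at most $m(J+1)$ cells on its chain of parents and owners.

Each group stores one common multiplier, used in Step 5, and a binary tree of partial sums over its slots. Untouched subtrees are left implicit. So sampling a slot or changing a weight takes time $\tilde O(1)$.

Condition on the ranks. Let $q_a$ be the probability that Draw returns $a$ on a given trial. Then $\mathbb E[Z]=\sum_aq_a/q_a=K$, counting $Z=0$ when $o=\bot$. So the calls to Draw take expected time $\tilde O(KD)=\tilde O(K\tau)$ per trial.

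Let $v_{t,j}$ be the number of level-$j$ cells that trial $t$ visits. A call Nudge$(\mathcal A,z)$ takes expected time $\tilde O(|\mathcal A|(1+\sum_jp_jv_{t,j}))$. The sizes $|\mathcal A|$ on one trial have expected sum $3K$.

Suppose that the ranks are good, and consider a block with $n'$ trials. By Lemma A.9 and $n'/\nu_j\le2^j$, the number of visits to its level-$j$ cells is
$$\tilde O\big((n'/\nu_j)^d\nu_j\big)\subseteq\tilde O\big(n'2^{(d-1)j}\big).$$
Since $p_j\le\tau2^{-(d-1)j}$, the block contributes $\tilde O(K\tau n')$ to the expected cost of Nudge.

For slicing, the trials of finite rank make $\tilde O((n'/\nu_j)^d\nu_j/\nu_J)\subseteq\tilde O((n'/\nu_J)^d)$ visits on each level $j$. The block creates $\tilde O((n'/\nu_J)^d)$ cells, and each costs $\tilde O(K)$ to create, to intersect with slabs and to remove. Finally,
$$(n'/\nu_J)^d\le\max\{1,\ 2^{dJ}n'/n\}\le\tau n',$$
because $2^{dJ}/n\le\eta2^{(d-1)J}\le\tau$.

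The block sizes sum to $(b+1)T$, so the expected total for good ranks is $\tilde O(K\tau T)$. For any ranks, each block has at most $Q$ cells and the expected total is $\tilde O(KT(\tau+Q))$. Lemma A.8 completes the proof. ∎

## C Proof of Theorem 5.1

Condition on the losses and on all the ranks. This fixes the slot of each specialist and the trials on which it is awake. The remaining randomness is that of Draw and Nudge.

**Lemma C.1.** *Let $\hat{\boldsymbol y}$ be a policy and $\mathcal E$ a set of specialists. Suppose that on each trial $t$:*

- *at most $\tau S$ members of $\mathcal E$ have their slots in the active groups;*
- *at most one member of $\mathcal E$ is awake, and if so its action is $\hat y_t$.*

*Let $\mathcal U$ be the set of trials on which no member is awake. For $t\notin\mathcal U$, let $j_t$ be the level of the awake member. Then*
$$R(\hat{\boldsymbol y})\le\frac{|\mathcal E|\ln(2(b+1)TQ)}\eta+\eta KT+6\eta\sum_{t\notin\mathcal U}\frac1{p_{j_t}}+2|\mathcal U|+1.$$

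*Proof.* Every call to Nudge has $|z|\le2\eta\le p_J/2$, so the weights stay positive. Let $F$ be the sum of the logarithms of the weights of the slots of $\mathcal E$. Initially $F=0$. Step 5 conserves the total weight of the at most $2(b+1)T$ groups ever used. So between trials $F\le|\mathcal E|\ln(2(b+1)TQ)$.

Fix a trial $t$, condition on the past, and write $\ell_a=\ell_{t,a}$. Let $U$ be the total weight of the active groups, and let $A=\alpha U$ be the awake weight. Let $r_a$ be the fraction of the awake weight that has action $a$. This is positive, because the atom of each active dyadic cube is awake. Draw returns $\bot$ and $a$ with probabilities
$$q_\bot=(1-\alpha)^D,\qquad q_a=(1-q_\bot)r_a.$$

*The awake weight.* A call to Nudge multiplies each weight that it concerns by a factor of mean $1+z$, and different calls use independent randomness. Given $o=a$, the variable $Z$ is geometric with parameter $q_a$. So
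$$\mathbb E\big[(1-\eta\ell_a)^Z\mid o=a\big]=1-\frac{\eta\ell_a}{q_a+\eta\ell_a-q_a\eta\ell_a}\le1-\frac{\eta\ell_a}{q_a+\eta}.$$
Let $A'$ and $U'$ be the values of $A$ and $U$ just before Step 5. Using $1+\eta\ell_a\ge1$, and then $r_a\ge q_a$, we get
$$\frac{\mathbb E[A']}{(1-\eta^2K)A}\le1+2\eta q_\bot+\eta\sum_aq_a\ell_a\Big(1-\frac{r_a}{q_a+\eta}\Big)\le1+2\eta q_\bot+\eta^2K.$$
Hence $\mathbb E[A']\le(1+2\eta q_\bot)A$. As $U'-U=A'-A$, it follows that $\mathbb E[\ln(U'/U)]\le2\eta\alpha q_\bot$.

*Step 5.* This step subtracts $\ln(U'/U)$ from a fixed number, at most $\tau S$, of the terms of $F$. So it lowers $F$ by at most $2\tau S\eta\alpha q_\bot$ in expectation. If $\alpha\le1/(2\tau S)$, this is at most $\eta q_\bot$. Otherwise $q_\bot\le e^{-\alpha D}\le1/(2\tau ST)$, and it is at most $\eta/T$. In both cases the expected decrease is at most
$$\eta q_\bot+\eta/T.\tag{1}$$

*Steps 3 and 4.* These leave $F$ unchanged if $t\in\mathcal U$. Otherwise let $p=p_{j_t}$. A call to Nudge that concerns the awake member changes $F$ in expectation by
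$$p\ln(1+z/p)\ge z-z^2/p,$$
since $|z/p|\le1/2$. The expected number of calls with $\mathcal A=\{\hat y_t\}$ is $q_{\hat y_t}/q_{\hat y_t}=1$. Using $\eta K\le1$, the expected increase of $F$ in these steps is at least
$$-\eta^2K+2\eta q_\bot+\eta\sum_aq_a\ell_a-\eta\ell_{\hat y_t}-6\eta^2/p.\tag{2}$$

*Conclusion.* Let $\Delta_t$ be the expected change of $F$ over the trial. We have $\mathbb E[\ell_{a_t}]\le q_\bot+\sum_aq_a\ell_a$. For $t\notin\mathcal U$, (1) and (2) therefore give
$$\mathbb E[\ell_{a_t}]-\ell_{\hat y_t}\le\Delta_t/\eta+\eta K+6\eta/p_{j_t}+1/T.$$
For $t\in\mathcal U$, (1) gives $\mathbb E[\ell_{a_t}]-\ell_{\hat y_t}\le1\le\Delta_t/\eta+2+1/T$. Sum over $t$, take expectations, and use the bound on $F$. ∎

We now prove the theorem. Let $\hat y_t=\hat y(x_t)$. Since $R(\boldsymbol y)\le|\mathcal M|+R(\hat{\boldsymbol y})$, it suffices to bound $R(\hat{\boldsymbol y})$. By Lemma A.8, ranks that are not good contribute at most $1$. So suppose that the ranks are good.

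Build $\mathcal E$ from the cubes $v$ of the description.

- If $N_v=1$ and $T_v>0$, include the atom of $v$, with the action of its piece.
- If $N_v\ge2$, then for each block of $v$ and each piece of $v$, include the atoms given by Lemma A.6, with the action of that piece.

The cubes are disjoint, so on each trial only one active group contains members of $\mathcal E$. It contains at most $N_vS\le\tau S$ of them. The pieces partition each cube, so Lemma A.6 gives the second hypothesis of Lemma C.1.

A cube $v$ has at most $1+T_v/n$ blocks. Put $\Lambda:=N+\Xi/n$. By Lemma A.6, goodness and $n2^{-J}\le2/\eta$, we have
$$|\mathcal E|\le S\Lambda,\qquad|\mathcal U|\le\Lambda\cdot mS\cdot\beta n2^{-J}\le2mS\beta\Lambda/\eta.$$

Next, $1/p_j-1$ is zero on level $0$ and is at most $2^{(d-1)j}/\tau$ in general. By Lemma A.9, an atom on level $j$ of a block is woken at most $2\beta n2^{-j}$ times. Since $d\ge2$, each member of $\mathcal E$ contributes at most
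$$2\beta n2^{(d-2)j}/\tau\le2\beta\,(n2^{-J})\,2^{(d-1)J}/\tau\le\beta/\eta^2$$
to $\sum_{t\notin\mathcal U}(1/p_{j_t}-1)$. Hence
$$\sum_{t\notin\mathcal U}1/p_{j_t}\le T+\beta S\Lambda/\eta^2.$$

Lemma C.1 now gives $R(\hat{\boldsymbol y})\in\tilde O(\Lambda/\eta+\eta KT)$. Finally, the maximality of $J$ gives
$$\frac1{n\eta}\le2^{-J}\le2(4\eta/\tau)^{1/(d-1)}.$$
So $\Lambda/\eta\le N/\eta+8\,\Xi\,(\eta/\tau)^{1/(d-1)}$, as required. For $d=2$, note that $\Xi\le\tau T$. ∎

## D Proofs of Theorems 5.2 and 5.3

We identify the dyadic cubes of $\mathcal X$ with the dyadic subcubes of $[0,1)^d$ of side at least $2^{-b}$.

**Theorem 5.2.** Choose $b$ with $\sqrt d\,2^{-b}\le(\xi-1)T^{-C}$. Starting from $[0,1)^d$, subdivide a cube whenever it meets a ball of the cover, of radius $r$ say, and has diameter above $(\xi-1)r$. This stops by side $2^{-b}$. Each ball causes $O(1)$ subdivisions at each scale, so we end with $O(Nb)$ cubes.

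A final cube that meets a ball lies inside the enlargement of that ball. Any other final cube meets $\mathcal D$ in a convex set that avoids the decision boundary, so $\tilde y$ is constant there. Give every cube one piece, carrying that constant action where there is one. Then $\Xi=0$, and Theorem 5.1 gives the result. ∎

**Theorem 5.3.** We may assume that $T$ is large. Let $s\ge T^{-1/2}$ be a small power of two. Subdivide the cubes that meet the hypersurface until they have side $s$. This gives $O(s^{1-d})$ cubes. Those that miss the hypersurface need one piece each.

In each remaining cube the hypersurface lies within $O(s^2)$ of a tangent hyperplane. So $\tilde y$ is constant on each of the two convex parts of the cube that lie further than this from the hyperplane. Divide the cube into two pieces along the hyperplane, with the corresponding actions.

Since $2^{-b}\le s^2$, the description errs, even after rounding, only on a set of volume $O(s^{1-d}\cdot s^{d+1})=O(s^2)$. The divided cubes have total volume $O(s)$. Hence $\mathbb E|\mathcal M|\in O(Ts^2)$ and $\mathbb E[\Xi]\in O(Ts)$. Applying Theorem 5.1 conditionally on the contexts bounds the expected regret by
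$$\tilde O\big(Ts^2+s^{1-d}/\eta+\eta T+Ts\,\eta^{1/(d-1)}\big).$$

For $d=2$, take $s\in\Theta(T^{-1/5})$ and $\eta=T^{-2/5}$. For $d\ge3$, take $s\in\Theta(T^{-1/(2d)})$ and $\eta=T^{-(d-1)/(2d)}$. In the latter case $\eta T=T^{(d+1)/(2d)}\le T^{1-1/d}$, and the other three terms are $\Theta(T^{1-1/d})$. ∎

## E Proof of Theorem 4.4

The grid is the classical hard instance for spanning trees of low crossing number (Chazelle & Welzl, 1989). Here we must also allow labels to be changed.

We may assume that $T$ is large. Root the tree and let $k=\lceil T^{1/(d+1)}\rceil$. While at least $k$ edges remain, take a deepest vertex with at least $k$ edges below it. Each branch at this vertex has at most $k$ edges, so we can remove whole branches that have between $k$ and $2k$ edges in total. This yields $\Omega(T/k)$ edge-disjoint connected subtrees. In each of them choose the lower ends of $k$ edges, and call this set of trials a *cluster*. The clusters are disjoint.

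A *cut* is an axis-parallel hyperplane midway between consecutive grid values. There are fewer than $dq$ cuts. Let $h=\lceil k/(4d)\rceil$, and say that a cut *splits* a cluster if at least $h$ of its contexts lie on each side.

Given a cluster, take in each coordinate the interval from the $h$-th smallest to the $h$-th largest value. The product of these intervals contains at least $k-2d(h-1)\ge k/2$ distinct grid points. So one interval contains at least $(k/2)^{1/d}$ integers, and every cut within it splits the cluster. By averaging, some cut splits
$$L\in\Omega\big((T/k)\,k^{1/d}/q\big)=\Omega\big(T^{(d-1)/(d+1)}\big)$$
clusters. Let $\boldsymbol y$ be the policy that takes different actions on the two sides of this cut.

Take any $\hat{\boldsymbol y}$. For each split cluster, either $\hat{\boldsymbol y}$ labels the ends of some edge of its subtree differently, or $\hat{\boldsymbol y}$ is constant on the cluster and differs from $\boldsymbol y$ on at least $h$ of its trials. So either $\Phi(\hat{\boldsymbol y})\ge L/2$, or the two policies differ on at least $hL/2$ trials. Both $\sqrt{LT}$ and $hL$ are $\Omega(T^{d/(d+1)})$. ∎
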